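# A short proof of the classification of adjacency faithfulness violations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lemeire, Meganck, Cartella and Liu classify violations of adjacency faithfulness, under minimality and triangle faithfulness, as pseudo-independent relations, information equivalences or 2-1 CI patterns. We prove this classification from a single ordering of the variables, without examining any path. It holds in the sense used in their argument, and in a sharper form. It is false if two of their printed definitions are taken literally. We also show that their correctness theorem for the Adjacency Conservative PC algorithm is false as stated, and we prove a weaker guarantee for a replacement algorithm.

*Keywords:* Bayesian networks, structure learning, faithfulness, conditional independence

## 1. Introduction

Independence-based learning algorithms remove an edge when its endpoints satisfy a Conditional Independence (CI). This is safe under *adjacency faithfulness*, the assumption that adjacent variables are dependent given every set of other variables [2]. The assumption can fail because of parity relations, deterministic relations or cancelling effects. Zhang and Spirtes [3] showed that such failures are detectable under minimality and triangle faithfulness.

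Lemeire et al. [1] asked what the failures look like. Their main structural result, Theorem 2 of [1], says that every violation by a strict independence is a pseudo-independent relation, an information equivalence or a 2-1 CI pattern. From it they derive Theorem 6 of [1], the correctness of the Adjacency Conservative PC algorithm (ACPC).

Their proof of the classification asks how each conditioning variable is connected to the edge. This leads to three cases about active paths, each with subcases. We instead order the variables once and look only at the last member of a separating set. The local Markov condition supplies the one extra independence that is needed.

The scope of our results is as follows.

- We prove the classification in full, in the sense used in the argument of [1], with no added hypothesis (Theorem 1).
- The printed definitions contain side conditions that the argument of [1] does not establish. With these conditions the statement is false (Proposition 2).
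- We do not prove Theorem 6 of [1], because ACPC can delete a true edge under its hypotheses (Proposition 3). Our replacement is sound, but its output asserts less (Theorem 2).

Section 2 fixes the assumptions and Section 3 describes the three kinds of violation. Section 4 gives the classification, and Section 5 treats learning. Earlier work is discussed in Section 6. The appendices contain the proofs.

## 2. Graphs and independencies

### 2.1. The Markov condition

Let $G$ be a Directed Acyclic Graph (DAG) on a finite set of variables $\mathbf V$ with distribution $P$. Boldface letters denote sets. We assume the *Markov condition* throughout: given its parents, a variable is independent of its remaining non-descendants. Causal sufficiency enters only through this condition. We do not assume that $P$ is positive.

By the decomposition and weak union properties of conditional independence [4], the Markov condition implies the following.

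**(M)** Suppose $\mathbf R$ contains all parents of $N$, the variable $N'$ is not in $\mathbf R$, and $\mathbf R\cup\{N'\}$ contains neither $N$ nor a descendant of $N$. Then $N\perp\!\!\!\perp N'\mid\mathbf R$.

We also use *contraction*: $B\perp\!\!\!\perp Z\mid\mathbf W$ and $B\perp\!\!\!\perp A\mid Z,\mathbf W$ imply $B\perp\!\!\!\perp A,Z\mid\mathbf W$.

A set $\mathbf S\subseteq\mathbf V\setminus\{X,Y\}$ *separates* $X$ and $Y$ if $X\perp\!\!\!\perp Y\mid\mathbf S$ in $P$. The pair is then *separable*. The independence is *strict*, written $[X\perp\!\!\!\perp Y\mid\mathbf S]$, if no proper subset of $\mathbf S$ separates the pair. A *depset* for $\mathbf S$ is a set $\mathbf T$ of further variables with $X\not\perp\!\!\!\perp Y\mid\mathbf S,\mathbf T$.

### 2.2. Minimality and triangle faithfulness

For an edge $X\to Y$, let $\mathbf O$ be the set of parents of $Y$ other than $X$. *Minimality* is the following condition.

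**(MIN)** For every edge $X\to Y$, we have $X\not\perp\!\!\!\perp Y\mid\mathbf O$.

*Triangle faithfulness* imposes two conditions on any pairwise adjacent $X,Y,Z$.

**(T1)** If $Z$ is a child of both $X$ and $Y$, no set separating $X$ and $Y$ contains $Z$.

**(T2)** Otherwise, every set separating $X$ and $Y$ contains $Z$.

A *v-structure* is a collider $X\to Z\leftarrow Y$ with $X$ and $Y$ non-adjacent.

## 3. The three kinds of violation

All three notions come from [1]. Section 4.2 explains where our wording differs.

### 3.1. Pseudo-independent relations

Let $Y=X\oplus T$, where $X$ and $T$ are independent fair bits. The dependence between $X$ and $Y$ is invisible until the other parent $T$ is given.

**Definition 1.** An edge $X\to Y$ is a *Pseudo-Independent Relation* (PIR) if a proper subset of $\mathbf O$ separates $X$ and $Y$.

By (MIN), the omitted parents then form a depset.

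### 3.2. Information equivalences

In a chain $Z\to A\to B$ where $A$ is a copy of $Z$, each of $A$ and $Z$ screens the other off from $B$.

**Definition 2.** Variables $A$ and $Z$ are *information equivalent* for $B$ given $\mathbf W$ if

$$A\not\perp\!\!\!\perp B\mid\mathbf W,\qquad A\perp\!\!\!\perp B\mid Z,\mathbf W,\qquad Z\perp\!\!\!\perp B\mid A,\mathbf W.\tag{1}$$

The definition in [1] also asks that $Z\not\perp\!\!\!\perp B\mid\mathbf W$. This follows from the first two statements by contraction, so the definitions agree.

### 3.3. 2-1 CI patterns

The third kind is an asymmetric version of (1), in which one of the two independencies needs extra conditioning variables.

**Definition 3.** Distinct variables $A,B,Z$ and disjoint sets $\mathbf U\ne\emptyset$ and $\mathbf W$ of other variables form a *2-1 CI pattern* if

$$[A\perp\!\!\!\perp B\mid Z,\mathbf W],\qquad Z\perp\!\!\!\perp B\mid A,\mathbf U,\mathbf W,\qquad A\not\perp\!\!\!\perp B\mid Z,\mathbf U,\mathbf W,\tag{2}$$

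and the middle statement fails for every proper subset of $\mathbf U$.

A pair $X,Y$ *lies in* an information equivalence or a 2-1 CI pattern if one exists with $\{A,B\}=\{X,Y\}$.

## 4. Violations of adjacency faithfulness

### 4.1. Classification

Part (i) below classifies the edge. Part (ii) accounts for each strict independence on that edge individually.

**Theorem 1.** *Assume (MIN) and (T1). Let $X\to Y$ be an edge with $[X\perp\!\!\!\perp Y\mid\mathbf S]$.*

*(i) The edge is a PIR, or the pair $X,Y$ lies in an information equivalence or a 2-1 CI pattern.*

*(ii) Suppose the pair lies in no information equivalence. Then $X\not\perp\!\!\!\perp Y\mid\mathbf V\setminus\{X,Y\}$, so $\mathbf S$ has a depset. Moreover, either $\mathbf S\subsetneq\mathbf O$, or the pair satisfies (2) with $\{Z\}\cup\mathbf W=\mathbf S$ and some non-empty, not necessarily minimal, $\mathbf U$.*

Appendix A has the proof. The idea is to start from $\mathbf O$, add the other non-descendants of $Y$, and then add its descendants in causal order. Stop as soon as the collected variables include a separating set. If nothing was added, the edge is a PIR. Otherwise, the Markov condition screens the last variable off from one endpoint. One further CI statement decides between (1) and (2).

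### 4.2. Relation to the published statement

Definition 3 of [1] calls an edge a PIR when its endpoints are independent given a set that minimally d-separates them after the edge is removed. The proof in [1] does not establish this d-separation. Each time it concludes that an edge is a PIR, its ground is that a depset exists. With PIR understood in that way, Theorem 1(ii) gives the published theorem, with the other two definitions unchanged. Our Definition 1 is narrower, since both the separating set and the depset must consist of parents.

Definition 5 of [1] requires the middle statement of (2) to be strict in all its conditioning variables, whereas we require strictness only in $\mathbf U$. Our version still certifies that faithfulness fails.

**Proposition 1.** *A distribution that is Markov and faithful to some DAG has no 2-1 CI pattern.*

Neither printed condition can be put back into Theorem 1(i).

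**Proposition 2.** *Even under (MIN), (T1) and (T2), Theorem 1(i) becomes false if we substitute the printed definition of a PIR, the printed definition of a 2-1 CI pattern, or both.*

Appendix B gives Gaussian counterexamples on four variables.

## 5. Conservative learning

### 5.1. The ACPC algorithm

ACPC returns an *f-pattern*, a marked graph that describes a set of DAGs. Every edge of such a DAG must appear in the pattern as a normal edge, an equivalent edge or a Potential PIR (PPIR).

Theorem 6 of [1] claims that this set contains $G$. It assumes causal sufficiency, minimality, triangle faithfulness and Assumption 1 of [1], which says that each PIR becomes dependent given a single other parent.

**Proposition 3.** *There is a model satisfying these hypotheses on which every run of ACPC deletes a true edge. There is another on which an admissible run deletes a true edge even if the size threshold in the depset search is removed.*

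The models are given in Appendix B.

### 5.2. A sound replacement

Theorem 1 tells us which separable pairs can safely be left unjoined. We combine this with the Very Conservative SGS algorithm of Spirtes and Zhang [5], from which steps A1, A3 and A4 are adapted.

**Algorithm 1.**

- **A1.** Join every inseparable pair by a *normal* edge.
- **A2.** Join a separable pair $X,Y$ by a *doubtful* edge if it lies in an information equivalence or if $X\not\perp\!\!\!\perp Y\mid\mathbf V\setminus\{X,Y\}$. Label this edge a PPIR if the pair lies in neither an information equivalence nor a 2-1 CI pattern.
- **A3.** Consider each path $X-Z-Y$ of normal edges with $X,Y$ separable. Mark it a collider if no separating set contains $Z$, a non-collider if all do, and unfaithful otherwise.
- **A4.** Consider the DAGs that have exactly the normal edges and obey the collider and non-collider marks. If $P$ is Markov to all of them, delete the doubtful edges.

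The output *represents* a DAG if the DAG contains all normal edges, its other edges are doubtful, it obeys the collider and non-collider marks, and each of its PPIR edges belongs to a v-structure.

**Theorem 2.** *Under (MIN), (T1) and (T2), the output of Algorithm 1 represents $G$. If $P$ is faithful to $G$, the output represents exactly the Markov equivalence class of $G$.*

Assumption 1 of [1] is not needed. However, the output asserts less than an f-pattern: it does not declare doubtful edges mutually exclusive, and it does not classify triples containing them. The algorithm also uses exponentially many CI queries.

## 6. Related work

The classification is due to Lemeire et al. [1], and theirs is the only earlier argument for it that we know. The assumptions come from Ramsey et al. [2] and Zhang and Spirtes [3]. Applying the Markov condition along an ordering is a standard device [4]. Our contribution is to fit the ordering to the edge and choose an earliest separating set, which removes the analysis of paths.

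The closest result to Theorem 1(ii) is Theorem 2 of Ng et al. [6]. For linear Gaussian models, it shows that a weak form of (T1) makes adjacent variables dependent given all the others. Jahn et al. [7] generalize that result within the Gaussian setting. Under (MIN) and (T1), part (ii) identifies information equivalence as the only obstruction for arbitrary distributions.

Marx et al. [8] treat parity-type violations by weakening adjacency faithfulness. Hourican et al. [9] study experimentally where a search loses such edges. Our Example 1 is a familiar cancelling-path model [3, 8]. The choice of generic coefficients in Appendix B follows the usual polynomial argument [10].

## 7. Conclusions

The classification follows from the local Markov condition, applied at the last member of an earliest separating set. Triangle faithfulness is needed only to ensure that this member is not a common child of the endpoints. The same ordering gives a sound rule for excluding edges. The literal wording of the published classification and the deletion rules of ACPC both need correction.

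## Appendix A. Proofs

**Proof of Theorem 1 (classification).** List the variables outside $\{X,Y\}\cup\mathbf O$ as $Z_1,\dots,Z_m$. Put the non-descendants of $Y$ first, followed by its descendants with parents before children. Set

$$\mathbf L_i=\mathbf O\cup\{Z_1,\dots,Z_i\},\qquad 0\le i\le m.$$

Below, "separating" always refers to the pair $X,Y$. We claim that if $Z_i$ belongs to a separating set, then the endpoints can be named $A,B$ so that

$$Z_i\perp\!\!\!\perp B\mid A,\mathbf L_{i-1}.\tag{3}$$

If $Z_i$ is a non-descendant of $Y$, take $B=Y$ and apply (M) at $Y$. Otherwise, $\{X,Y\}\cup\mathbf L_{i-1}$ contains all parents of $Z_i$ and none of its descendants. By (T1), some endpoint $B$ is not a parent of $Z_i$, so (M) applies at $Z_i$. This proves (3).

*(i)* Let $k$ be least such that $\mathbf L_k$ includes a separating set, and take a minimal separating subset of $\mathbf L_k$. If $k=0$, this subset is proper by (MIN), so the edge is a PIR.

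Otherwise the subset is $\{Z\}\cup\mathbf W$, with $Z=Z_k$ and $\mathbf W\subseteq\mathbf L_{k-1}$. By (3), there is a minimal $\mathbf U\subseteq\mathbf L_{k-1}\setminus\mathbf W$ with $Z\perp\!\!\!\perp B\mid A,\mathbf U,\mathbf W$. The choice of $k$ gives $A\not\perp\!\!\!\perp B\mid\mathbf U,\mathbf W$.

If $A\perp\!\!\!\perp B\mid Z,\mathbf U,\mathbf W$, we have an information equivalence given $\mathbf U\cup\mathbf W$. If not, then $\mathbf U\ne\emptyset$, because $\{Z\}\cup\mathbf W$ is separating, and we have a 2-1 CI pattern.

*(ii)* No $\mathbf L_i$ is separating. Indeed, the first separating one would have $i\ge1$ by (MIN), and (3) would then complete an information equivalence given $\mathbf L_{i-1}$. Taking $i=m$ gives the first assertion.

Now let $j$ be least with $\mathbf S\subseteq\mathbf L_j$. The inclusion is proper, since $\mathbf L_j$ is not separating. If $j=0$, then $\mathbf S\subsetneq\mathbf O$. Otherwise $Z_j\in\mathbf S$, and (3) gives (2) with $Z=Z_j$, $\mathbf W=\mathbf S\setminus\{Z_j\}$ and $\mathbf U=\mathbf L_j\setminus\mathbf S$. ∎

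**Proof of Proposition 1 (2-1 CI patterns are unfaithful).** Under faithfulness, independence coincides with d-separation. We use the criterion of [11]: $\mathbf R$ d-separates two variables exactly when deleting $\mathbf R$ disconnects them in the moral graph of the smallest ancestral set containing them and $\mathbf R$. The first step follows the treatment of minimal separators in [12].

Suppose a pattern exists. Let $\mathbf N$ be the smallest ancestral set containing $A,B,Z$ and $\mathbf W$, and let $H$ be its moral graph. This is a subgraph of the moral graph for the middle statement of (2). Hence $\{A\}\cup\mathbf W\cup(\mathbf U\cap\mathbf N)$ disconnects $Z$ from $B$ in $H$, and so d-separates them. Minimality of $\mathbf U$ gives $\mathbf U\subseteq\mathbf N$.

The first and third statements of (2) are therefore both decided in $H$. They contradict each other, because deleting more vertices cannot reconnect $A$ and $B$. ∎

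**Proof of Theorem 2 (soundness of Algorithm 1).** Fix a topological order of $G$.

*A1.* By (M), two non-adjacent variables are separated by the parents of the later one. So every normal edge belongs to $G$.

*A2.* By Theorem 1(ii), every separable edge $X\to Y$ of $G$ becomes doubtful. If it is labelled a PPIR, part (i) gives a separating set $\mathbf S\subsetneq\mathbf O$. Take $T\in\mathbf O\setminus\mathbf S$. By (T2), $T$ is not adjacent to $X$, so $X\to Y\leftarrow T$ is a v-structure.

*A3.* It suffices to find one separating set that contains $Z$ exactly when $Z$ is a non-collider on the path in $G$. If $X,Y$ are adjacent, any separating set will do, by (T1) and (T2). Otherwise, take the parents of the later of $X,Y$.

*A4.* The subgraph $G'$ of $G$ formed by the normal edges is among the DAGs tested. Suppose $P$ is Markov to $G'$. If an edge $X\to Y$ of $G$ were missing from $G'$, then (M) in $G'$ would give $X\perp\!\!\!\perp Y\mid\mathbf O$, contrary to (MIN). So A4 deletes no true edge.

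If $P$ is faithful, the normal edges form the skeleton of $G$, and A3 correctly marks every unshielded triple as a collider or non-collider. Two DAGs are Markov equivalent exactly when they have the same skeleton and v-structures [13]. Thus the test in A4 succeeds and leaves exactly the class of $G$. ∎

## Appendix B. Counterexamples

The $\varepsilon_i$ below are independent standard normal variables. Every model has a positive density, so the intersection property [4] excludes information equivalences. Conditional independence is equivalent to zero conditional covariance. Condition (MIN) holds because $\operatorname{Cov}(X,Y\mid\mathbf O)$ is the non-zero coefficient of $X\to Y$ times $\operatorname{Var}(X\mid\mathbf O)$.

### B.1. Proof of Proposition 2

**Example 1.** Let

$$X=\varepsilon_1,\quad M_1=X+\varepsilon_2,\quad M_2=M_1+\varepsilon_3,\quad Y=M_2-X+\varepsilon_4.$$

The graph has no triangle. The conditional covariances of adjacent pairs are as follows.

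| Pair | Other variables $T,T'$ | Given $\emptyset$ | Given $T$ | Given $T'$ | Given both |
|---|---|---|---|---|---|
| $X,M_1$ | $M_2,Y$ | 1 | 1/3 | 1 | 1/5 |
| $M_1,M_2$ | $X,Y$ | 2 | 1 | 4/3 | 1/3 |
| $M_2,Y$ | $X,M_1$ | 2 | 2 | 1 | 1 |
| $X,Y$ | $M_1,M_2$ | 0 | −1/2 | −2/3 | −1/2 |

Only $\emptyset$ separates $X$ and $Y$. It does not block $X\to M_1\to M_2\to Y$, so the edge is not a PIR as printed. Either definition of a 2-1 CI pattern requires a non-empty separating set, so the pair lies in no such pattern.

**Example 2.** Let

$$X=\varepsilon_1,\quad Y=X+\varepsilon_2,\quad C=X+2Y+\varepsilon_3,\quad Z=C+\varepsilon_4.$$

Given $\emptyset$, $\{Z\}$, $\{C\}$ and $\{C,Z\}$, the covariance of $X,Y$ is $1$, $0$, $-1/14$ and $-1/14$. Given $\emptyset$ and $\{Z\}$, that of $X,C$ is $3$ and $1/5$, and that of $Y,C$ is $5$ and $1/3$. Thus triangle faithfulness holds, and only $\{Z\}$ separates $X$ and $Y$.

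The edge is not a PIR under either definition, since both would require $X\perp\!\!\!\perp Y$. A 2-1 CI pattern for this pair must have $\mathbf W=\emptyset$ and $\mathbf U=\{C\}$. But $C$ alone separates $Z$ from either endpoint, so the middle statement of (2) is not strict in the printed sense. ∎

### B.2. Proof of Proposition 3

We recall the relevant rules of ACPC [1, Algorithms 2–4]. It tests pairs given subsets of their current neighbours. On finding $X\perp\!\!\!\perp Y\mid\mathbf S$, it deletes the edge unless one of two things happens.

- **(IIa)** We have $|\mathbf S|<s$, where $s=2$, and there is a neighbour $T$ such that any two of $X,Y,T$ are dependent given the third and $\mathbf S$. The edge becomes a PPIR with depset $T$. This depset is replaced only if it is later separated from $X$ or $Y$.
- **(IIb)** The genuine separation test finds an independence between a member of $\mathbf S$ and one of $X,Y$. Its recursive calls select auxiliary conditioning sets for this search.

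An edge is marked equivalent only if a non-empty set separates its endpoints. The orientation phase sets the PPIRs aside and orients unshielded triples conservatively. Step S5a then deletes a PPIR $X-Y$ with depset $T$ if normal edges have been oriented as $X\to T\leftarrow Y$.

Both models below extend Example 1 by parameters $a,c$. Each conditional covariance is a rational function of $(a,c)$. Given finitely many such functions, none identically zero, we can choose $a,c\ne0$ so that all are non-zero. We call such a choice *generic*.

**Example 3.** Add independent standard normal parents $Z_1,Z_2$ to Example 1:

$$X=a(Z_1+Z_2)+\varepsilon_1,\qquad Y=M_2-X+c(Z_1+Z_2)+\varepsilon_4.$$

Generically, $X\perp\!\!\!\perp Y\mid Z_1,Z_2$ is the only CI between adjacent variables:

- Setting $a=c=0$ and using the table handles the old edges, except for $X,Y$ given $\mathbf R\subseteq\{Z_1,Z_2\}$. There the covariance is $ac(2-|\mathbf R|)$.
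- At $a=0$, we have $\operatorname{Cov}(Z_i,Y\mid\mathbf R)=c$ for every set $\mathbf R$ of other variables.
- At $c=0$, the variables $M_1,M_2,Y$ are independent of $Z_1,Z_2$ given $X$. The coefficient of $X$ in the regression of $Z_i$ on $X$ and any other variables is therefore $a/(1+a^2)$ or $a/(1+2a^2)$.

The only triangles are $X,Y,Z_i$, and each $Z_i$ is a common parent that lies in the separating set. So triangle faithfulness holds. Assumption 1 holds with the parent $M_2$.

The edges joining $Z_1,Z_2$ to $X,Y$ are inseparable, so they are never deleted or marked. Every run therefore reaches the test $X\perp\!\!\!\perp Y\mid Z_1,Z_2$. Rule (IIa) does not apply because the set has size two. Rule (IIb) finds no independence. The true edge $X\to Y$ is deleted.

**Example 4.** Instead, add a common child $C=aX+cY+\varepsilon_5$ to Example 1. Generically, $X\perp\!\!\!\perp Y$ is the only CI between adjacent variables:

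- Setting $a=c=0$ handles all other statements about the old edges except $X,Y$ given $C$. There the covariance is $-3ac/\operatorname{Var}(C)$.
- At $c=0$, we have $\operatorname{Cov}(X,C\mid\mathbf R)=a\operatorname{Var}(X\mid\mathbf R)$. The pair $Y,C$ is handled in the same way at $a=0$.

The only triangle has collider $C$, and the sole separating set omits $C$. So triangle faithfulness holds. Assumption 1 again holds with $M_2$.

For any threshold $s\ge1$, or with no threshold, rule (IIa) may select $C$ as the depset of $X-Y$. The edges $X-C$ and $Y-C$ are inseparable, so they stay normal and the depset is retained.

The orientation phase produces $X\to C\leftarrow Y$. No other triple reverses these edges, since $\{X,Y\}$ separates $C$ from each $M_i$. Step S5a then deletes the true edge $X\to Y$. ∎

Example 4 locates an error in part (2.1)(A) of the proof of Theorem 6 in [1]. That step takes such a deletion to contradict triangle faithfulness. But (T1) restricts only conditioning sets that contain the collider.
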